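# On the Cost of Elaboration Tolerance when Translating Weak Completion Semantics into Answer Set Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The definition completion translates logic programs under the Weak Completion Semantics (WCS) into answer set programs of linear size, but a new premise can force it to withdraw a rule. We study *additive* translations, in which adding rules to the source only adds rules to the target. Programs are finite sets of propositional rules over an infinite supply of atoms, and size counts symbols. The target must have an answer set, and each of its answer sets must reproduce the WCS model. We prove that every such additive translation has worst-case size $\Omega(N\log\log N)$ on programs of size $N$. This holds even with auxiliary atoms, disjunction and nested expressions, and without assuming that the translation is modular or computable. We also give an additive translation of size $O(N\log N)$. If each target rule must be caused by a bounded number of source rules, the optimal size is $\Theta(N^2)$. Both lower bounds carry over to the Fitting and the well-founded semantics.

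**Keywords:** Answer Set Programming, Weak Completion Semantics, Elaboration Tolerance, Lower Bounds

## 1 Introduction

The Weak Completion Semantics (WCS) [10] is a three-valued semantics for logic programs that serves as a model of human reasoning. Its standard test case is Byrne's suppression task [3]. Participants learn that a student stays late in the library ($\ell$) if she has an essay to finish ($e$), and that she has no essay. Many conclude that she will not stay late. Few do so after hearing that a textbook to read ($t$) would also keep her there. Using abnormality atoms as in [17], the premises can be introduced in three stages:

$$
\begin{aligned}
P_0&=\{e\leftarrow\bot,\ \ ab_1\leftarrow\bot,\ \ ab_2\leftarrow\bot\},\\
P_1&=P_0\cup\{\ell\leftarrow e\wedge\neg ab_1\},\\
P_2&=P_1\cup\{\ell\leftarrow t\wedge\neg ab_2\}.
\end{aligned}\tag{1}
$$

Under the WCS, $\ell$ is first unknown, then false, and then unknown again.

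Dietz Saldanha and Fandinno [4] showed that the Answer Set Semantics (ASP) reproduces the WCS once a program is extended by its *definition completion*. For $P_1$, this adds the rule $\neg\ell\leftarrow\neg(e\wedge\neg ab_1)$. For $P_2$, that rule has to be withdrawn. They close by asking whether default negation could make the representation of the suppression task *elaboration tolerant* in the sense of McCarthy [14].

We ask the corresponding question for translations in general. The simplest elaborations only add statements, so we call a translation $\tau$ *additive* if $P\subseteq Q$ implies $\tau(P)\subseteq\tau(Q)$. We call it *local* if each target rule is already produced by a subprogram with a bounded number of rules. For translations that preserve the WCS model, with size counted in symbols over an infinite set of atoms, the optimal worst-case sizes are as follows.

| Translations | Lower bound | Upper bound |
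|---|---|---|
| unrestricted | | $O(N)$ [4] |
| additive | $\Omega(N\log\log N)$ (Theorem 1) | $O(N\log N)$ (Proposition 2) |
| local | $\Omega(N^2)$ (Theorem 2) | $O(N^2)$ (Proposition 1) |

Thus the linear size of the definition completion cannot be combined with additivity, whatever use is made of default negation.

The established impossibility results in this area mostly concern *modular* translations, which commute with unions; see Janhunen [11] and Eiter and Polleres [6]. Additivity is a much weaker requirement, since an additive translation may inspect the whole program, compute its model, and write information about it into the target. Dvořák and Woltran [5] consider the same property, under the name *monotone*, for translations between argumentation semantics. The dual programs of Alferes, Pereira and Swift [1] have linear size but, like the definition completion, are built from complete definitions. We know of no earlier superlinear lower bound for translations into ASP that assumes only additivity.

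Section 2 fixes the notation. Section 3 defines the classes of translations and gives the upper bounds. Section 4 contains the main results, the two lower bounds.

## 2 Preliminaries

We recall both semantics in the form used in [4]. Logarithms are binary, and $[k]=\{1,\dots,k\}$.

### 2.1 Syntax

The set $\mathsf{At}$ of *source atoms* is countably infinite, and we identify it with $\mathbb N$. Further *auxiliary* atoms may be used in translations. A *literal* is an atom $A$ or its strong negation $\neg A$, and $\overline L$ is the complement of the literal $L$.

A *rule* is an expression $\varphi\leftarrow\psi$, where $\varphi$ and $\psi$ are built from atoms, $\top$ and $\bot$ by $\wedge$, $\vee$, $\neg$ and default negation $\mathsf{not}$. A *program* $\Gamma$ is a finite set of rules. It is *normal nested* if all heads are literals. We write $\mathsf{at}(\Gamma)$ for its set of atoms and $|\Gamma|$ for its number of rules. Its *size* $\|\Gamma\|$ is the number of occurrences of atoms, truth constants and connectives, including $\leftarrow$.

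An *interpretation* assigns true, false or unknown to each atom, and is identified with the set of literals that it makes true. So $J\subseteq I$ means that every atom is either unknown in $J$ or has the same value in $J$ and $I$.

### 2.2 Answer Set Semantics

Strong negation is first pushed down to the atoms, by De Morgan's laws and by rewriting $\neg\neg\varphi$ and $\neg\,\mathsf{not}\,\varphi$ to $\varphi$, $\neg\top$ to $\bot$, and $\neg\bot$ to $\top$. The *reduct* $\Gamma^I$ then replaces each maximal subformula $\mathsf{not}\,\varphi$ by $\bot$ if $I$ makes $\varphi$ true, and by $\top$ otherwise [13].

We write $(J,I)\models\Gamma$ if $J$ makes true the head of every rule of $\Gamma^I$ whose body it makes true. An interpretation $I$ is an *answer set* of $\Gamma$ if $(I,I)\models\Gamma$ and no $J\subsetneq I$ has $(J,I)\models\Gamma$.

The relation $\models$ is checked rule by rule and depends only on the values of the atoms that occur. Moreover, for any map $h$ from atoms to atoms,

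$$(J,I)\models h(\Gamma)\quad\text{iff}\quad(J\circ h,\ I\circ h)\models\Gamma.\tag{2}$$

### 2.3 Weak Completion Semantics

A *wc-normal* program consists of rules $A\leftarrow\varphi$ over $\mathsf{At}$, where $\varphi$ is $\top$, $\bot$ or a conjunction of literals. An atom is *defined* if it is the head of some rule. The operator $\Phi_P$ is given by two clauses:

- $A$ is true in $\Phi_P(I)$ iff some rule for $A$ has a body that is true in $I$.
- $A$ is false in $\Phi_P(I)$ iff $A$ is defined and all its rules have bodies that are false in $I$.

The *wc-model* $M_P$ is the least fixed point of $\Phi_P$ [10]. It is reached from $\emptyset$ in at most $|\mathsf{at}(P)|$ steps.

The definition completion adds to $P$ the rule $\neg A\leftarrow\neg(\varphi_1\vee\dots\vee\varphi_k)$ for each defined atom $A$, where $\varphi_1,\dots,\varphi_k$ are the bodies of the rules for $A$. For wc-normal $P$, its unique answer set is $M_P$ [4, Theorem 2].

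## 3 Additive Translations

**Definition 1.** A *translation* is any function $\tau$ from wc-normal programs to programs. It is

1. *faithful* if $\tau(P)$ always has an answer set, and every answer set agrees with $M_P$ on $\mathsf{at}(P)$;
2. *exact* if $\tau(P)$ always has exactly one answer set, and this agrees with $M_P$ on $\mathsf{At}$;
3. *additive* if $P\subseteq Q$ implies $\tau(P)\subseteq\tau(Q)$;
4. *$k$-local* if $\tau(P)=\bigcup\{\tau(Q)\mid Q\subseteq P,\ |Q|\le k\}$ for all $P$, and *local* if it is $k$-local for some $k$.

Its *size* is $s_\tau(N)=\sup\{\|\tau(P)\| : \|P\|\le N\}$, which may be infinite.

Local translations are additive, and the 1-local ones are the modular ones. Our upper bounds are exact translations, while our lower bounds assume only faithfulness.

The suppression task already shows that additivity requires new atoms.

**Example 1.** Suppose that $\tau$ is faithful and additive, and that $\tau(P)$ uses only atoms of $P$. In (1), both $P_0$ and $P_2$ have the wc-model $I=\{\neg e,\neg ab_1,\neg ab_2\}$. So $I$ is an answer set of $\tau(P_0)$ and of $\tau(P_2)$. From $\tau(P_1)\subseteq\tau(P_2)$ we get $(I,I)\models\tau(P_1)$. From $\tau(P_0)\subseteq\tau(P_1)$ we get that no $J\subsetneq I$ has $(J,I)\models\tau(P_1)$. Hence $I$ is an answer set of $\tau(P_1)$, although $\ell$ is false in $M_{P_1}$.

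### 3.1 A Local Translation

With auxiliary atoms, the target program can enumerate the rules of a definition by itself. We borrow the enumeration from the meta-interpreter in [6].

**Proposition 1.** *There is an exact 3-local translation into normal nested programs with $s_\tau(N)=O(N^2)$.*

*Proof.* Fix a linear order on all wc-normal rules. For each rule $r=(A\leftarrow\varphi)$ of $P$, the target contains $r$ and

$$upto_r\leftarrow\neg\varphi\wedge\mathsf{not}\,pred_r,\qquad \neg A\leftarrow upto_r\wedge\mathsf{not}\,succ_r.$$

For rules $r<r'$ of $P$ with the same head, where $r'$ has body $\varphi'$, it contains the facts $succ_r$ and $pred_{r'}$ and the rule

$$upto_{r'}\leftarrow upto_r\wedge\neg\varphi'\wedge\mathsf{not}\,gap_{r,r'}.$$

It contains the fact $gap_{r,r'}$ if $P$ has a third rule with that head strictly between $r$ and $r'$. This translation is 3-local and has size $O(\|P\|^2)$.

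Default negation is applied only to atoms defined by facts, so all candidate answer sets give the same reduct. Let $r_1<\dots<r_k$ be the rules for $A$, with bodies $\varphi_i$. The added rules for $A$ that survive in the reduct are $upto_{r_1}\leftarrow\neg\varphi_1$, the rules $upto_{r_i}\leftarrow upto_{r_{i-1}}\wedge\neg\varphi_i$ for $i>1$, and $\neg A\leftarrow upto_{r_k}$. Unfolding them gives the definition completion. ∎

### 3.2 An Additive Translation of Size $O(N\log N)$

A smaller translation guesses the stage at which each literal is derived. Such binary level numbers were used by Janhunen [11]. To keep the translation additive, their length must be able to grow.

**Proposition 2.** *There is an exact additive translation into normal nested programs, computable in polynomial time, with $s_\tau(N)=O(N\log N)$.*

*Proof.* Fix $b\ge1$, and let $T=2^b-1$ and $\mathrm{inc}(i)=\min(i+1,T)$. Consider numbers $x(L)\in\{0,\dots,T\}$ for the literals over $\mathsf{at}(P)$. Extend $x$ to bodies by $x(\top)=x(\neg\bot)=0$ and $x(\bot)=x(\neg\top)=T$ and, for $\varphi=L_1\wedge\dots\wedge L_k$, by

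$$x(\varphi)=\max_i x(L_i),\qquad x(\neg\varphi)=\min_i x(\overline{L_i}).$$

Consider the equations

$$x(L)=\mathrm{inc}(y(L)),\qquad y(A)=\min_{(A\leftarrow\varphi)\in P}x(\varphi),\qquad y(\neg A)=\max_{(A\leftarrow\varphi)\in P}x(\neg\varphi),\tag{3}$$

with $y(A)=y(\neg A)=T$ for undefined $A$. By induction on $i<T$, any solution satisfies $x(L)\le i$ iff $L\in\Phi_P^i(\emptyset)$. Conversely, the numbers determined by this condition solve (3), by the definition of $\Phi_P$. So (3) has exactly one solution. If $T>|\mathsf{at}(P)|$, then $M_P=\{L\mid x(L)<T\}$.

We encode (3) by a program $\Gamma_b(P)$. Each bit of $x(L)$ and $y(L)$ is an auxiliary atom $p$, guessed by $p\leftarrow\mathsf{not}\,\mathsf{not}\,p$. Increments, minima, maxima and comparisons of two numbers are computed by Boolean circuits of size $O(b)$, with one auxiliary atom and one rule per gate. A condition is *required* by a rule $bad\leftarrow\psi\wedge\mathsf{not}\,bad$, where $\psi$ expresses its failure. The program has two kinds of components.

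- For each atom $A$ of $P$ and $L\in\{A,\neg A\}$, guess $x(L)$ and $y(L)$, and require $x(L)=\mathrm{inc}(y(L))$. Require $hit_L$ if $def_A$ is true, and $y(L)=T$ otherwise. Derive $L$ if $x(L)<T$.
- For each rule $A\leftarrow\varphi$ of $P$, include the fact $def_A$, and require $y(A)\le x(\varphi)$ and $y(\neg A)\ge x(\neg\varphi)$. Derive $hit_A$ if the first is an equality, and $hit_{\neg A}$ if the second is.

Each component depends only on $b$ and on its atom or rule. So $\Gamma_b$ is additive, and $\|\Gamma_b(P)\|=O(b\|P\|)$. Apart from the guesses and the requirements, the program is acyclic. A guess meets the requirements iff it solves (3). Hence $\Gamma_b$ is exact on programs with fewer than $T$ atoms.

Let $j(P)$ be the least $j\ge 0$ with $2^{2^j}-1>|\mathsf{at}(P)|$. For each $j\le j(P)$, put into $\tau(P)$ the fact $on_j$ and the rules of $\Gamma_{2^j}(P)$, with $\mathsf{not}\,on_{j+1}$ added to every body. Use separate auxiliary atoms for different $j$. Only the last copy is active, so $\tau$ is exact. It is additive because $j(P)$ grows with $P$. Finally, $\sum_{j\le j(P)}2^j=O(\log(|\mathsf{at}(P)|+2))$. ∎

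## 4 Lower Bounds

Throughout this section, $\tau$ is an additive translation. We first show that, if $\tau$ is small, then each source atom communicates with its neighbours through only a few target atoms. We then construct programs for which so few atoms cannot suffice.

Only very simple source programs are needed. A finite loop-free directed graph $G$ with vertices in $\mathsf{At}$ is identified with the *graph program*

$$\{v\leftarrow\bot\mid v\text{ a vertex}\}\ \cup\ \{u\leftarrow\neg v\mid u\to v\text{ an edge}\}.$$

A vertex becomes true when some successor is false, and false when all its successors are true. Note that $\|G\|\le4|G|$. Adjacency, degrees and triangles refer to the underlying undirected graph.

### 4.1 Templates

A translation may treat different atoms in unrelated ways. We remove this irregularity by Ramsey's theorem, as Naor and Stockmeyer [15] do for distributed algorithms. We also use the canonical theorem of Erdős and Rado [7]: for every function $\alpha$ on the increasing $g$-tuples of an infinite subset of $\mathbb N$, there are an infinite subset and a set $D\subseteq[g]$ such that, on that subset, $\alpha(z)=\alpha(z')$ iff $z_i=z'_i$ for all $i\in D$.

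A *placement* of a wc-normal program $Q$ in $H\subseteq\mathsf{At}$ is a strictly increasing map $z:\mathsf{at}(Q)\to H$. The renamed program is written $Q_z$.

**Lemma 1.** *Given finitely many wc-normal programs $Q$ such that $\|\tau(Q_z)\|$ is bounded over all placements, there are an infinite $H\subseteq\mathsf{At}$ and finitely many* symbols *with the following properties.*

1. *A symbol of arity $k\ge0$ is an injective function from the increasing $k$-tuples of $H$ to atoms. Different symbols have disjoint ranges, and the identity on $H$ is a symbol.*
2. *For each given $Q$ there is a program $\Pi$, its* template, *whose atoms are expressions $p(v_1,\dots,v_k)$ with $p$ a symbol and $v_1<\dots<v_k$ in $\mathsf{at}(Q)$. For every placement $z$ in $H$ we have $\tau(Q_z)=\Pi_z$, where $\Pi_z$ replaces each $v_i$ by $z(v_i)$.*

*Proof.* Up to renaming of atoms, there are finitely many programs of bounded size. By Ramsey's theorem there is an infinite $H_0$ such that, for each $Q$, all $\tau(Q_z)$ with $z$ in $H_0$ are renamings of one program $\Pi$. For an atom $\alpha$ of $\Pi$, let $\alpha(z)$ be its name in $\tau(Q_z)$. Apply the canonical theorem to each $\alpha$ in turn. After shrinking $H_0$, we have $\alpha(z)=\alpha(z')$ iff $z$ and $z'$ agree on a set $D_\alpha\subseteq\mathsf{at}(Q)$.

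Choose an infinite $H_1\subseteq H_0$ that omits enough elements before and between its members for every increasing map $D_\alpha\to H_1$ to extend to a placement in $H_0$. Then $\alpha$ induces an injective function on the increasing $|D_\alpha|$-tuples of $H_1$. Take these functions, together with the identity.

It remains to make any two of them, say $p$ and $q$ of arities $k$ and $l$, either equal or disjoint in range. Colour each $(k+l)$-subset of $H_1$ by recording for which positions of its subtuples $\bar a,\bar b$ we have $p(\bar a)=q(\bar b)$. Take an infinite homogeneous set $H_2$, and let $H$ consist of every second element of $H_2$. On $H_2$, whether $p(\bar a)=q(\bar b)$ depends only on the order type of $(\bar a,\bar b)$, because we can pad with larger elements.

Suppose $p(\bar a)=q(\bar b)$ for tuples in $H$. If some entry of $\bar b$ does not occur in $\bar a$, replace it by its successor in $H_2$. This preserves the order type and so contradicts the injectivity of $q$. By symmetry $\bar a=\bar b$, and then homogeneity gives $p=q$ on $H$. Repeat this for all pairs and identify equal functions. ∎

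The *support* of a rule of $\Pi$ is the set of source atoms that occur in it as arguments. Its *pattern* is obtained by replacing these, in increasing order, by variables $X_1,X_2,\dots$. By item 1, two placed rules are equal iff they have the same pattern and the same placed support.

**Definition 2.** A template of a graph program is *$w$-narrow* if:

- **(N1)** every support is empty, a single vertex, or a pair of adjacent vertices;
- **(N2)** the distinct patterns with two variables have total size at most $w$;
- **(N3)** for every $d\ge1$, the distinct patterns of rules whose support is a single vertex of degree at most $d$ have total size at most $dw$.

The next lemma multiplies vertices to show that small translations have narrow templates. Leinders and Van den Bussche [12] use a similar multiplication to separate linear from quadratic expressions of relational algebra.

**Lemma 2.** *Let $G$ be a triangle-free graph program with template $\Pi$, and let $\gamma=|G|\ge1$.*

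1. *If (N1) fails, then $s_\tau(4\gamma M)\ge M^2$ for all $M\ge1$.*
2. *If $1\le f\le\gamma$, $N\ge36\gamma^4$ and $s_\tau(4N)\le fN$, then $\Pi$ is $20f$-narrow.*

*Proof.* For a finite set $Z$ of placements in $H$, let $G_Z=\bigcup_{z\in Z}G_z$. By additivity, $\tau(G_Z)$ contains $\Pi_z$ for every $z\in Z$.

*Item 1.* Since $G$ is triangle-free, some rule $r$ has two non-adjacent vertices $u,v$ in its support. Let $u$ and $v$ range independently over $M$ places each, and fix the places of the other vertices, respecting the order. No rule of $G$ contains both $u$ and $v$, so $|G_Z|\le\gamma M$. But $r$ has $M^2$ different instances in $\tau(G_Z)$.

*Item 2.* For $M=\lfloor N/\gamma\rfloor$ we have $M^2\ge N^2/(4\gamma^2)>fN$. So (N1) follows from item 1.

For (N2), let $M=\lfloor\sqrt N/2\rfloor\ge\sqrt N/3$. Choose sets $X<Y$ of $M$ elements of $H$ each, leaving $\gamma$ elements of $H$ below $X$ and between $X$ and $Y$. For each adjacent pair $u<v$, let $u$ range over $X$ and $v$ over $Y$, and fix suitable places outside $X\cup Y$ for the other vertices. Let $Z$ consist of all these placements.

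The program $G_Z$ has at most $2M^2\le N/2$ edges between $X$ and $Y$, and at most $\gamma^2M\le N/2$ other rules. So $\|\tau(G_Z)\|\le fN$. Every pattern with two variables has $M^2$ instances in $\tau(G_Z)$, and all these instances are distinct. The total size of the patterns is therefore at most $fN/M^2\le9f$.

For (N3), we may assume $d\le\gamma$. Let $M=\lfloor N/(10d)\rfloor\ge N/(20d)$. Choose a set $X$ of $M$ elements of $H$, and a set $Y$ of $d$ elements below $X$ and $d$ elements above $X$. Leave $\gamma$ unused elements of $H$ on either side of each member of $Y$. For each vertex $v$ of degree at most $d$, let $v$ range over $X$, and fix places outside $X$ for the other vertices so that the neighbours of $v$ lie in $Y$. Let $Z$ consist of all these placements.

Each element of $X$ occurs in at most $1+4d\le5d$ rules of $G_Z$, and there are at most $\gamma^2$ other rules. So again $|G_Z|\le N$. Each pattern in question has $M$ instances, and their total size is at most $fN/M\le20df$. ∎

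### 4.2 Auxiliary Results

We will assemble a wrong answer set from pieces of correct ones. For a set $W$ of atoms, call $I$ *$W$-stable for $\Gamma$* if $(I,I)\models\Gamma$ and no $J\subsetneq I$ that agrees with $I$ outside $W$ has $(J,I)\models\Gamma$. This depends only on the values of $I$ on $W\cup\mathsf{at}(\Gamma)$. Answer sets are the case in which $W$ contains all atoms.

The first two items below are in the spirit of the module theorem [16]. The third says that a part of a program can be removed if a duplicate of it remains.

**Lemma 3.** *Let $W\subseteq W'$ be sets of atoms, and let $\Gamma,\Delta$ be programs such that no atom of $W$ occurs in $\Gamma$.*

1. *If $I$ is $W'$-stable for $\Gamma\cup\Delta$, then it is $W$-stable for $\Delta$.*
2. *If $I$ is $W$-stable for $\Delta$ and $(W'\setminus W)$-stable for $\Gamma$, then it is $W'$-stable for $\Gamma\cup\Delta$.*
3. *Let $I$ be $W'$-stable for $\Gamma\cup\Delta$. Let $h$ be a map on $\mathsf{at}(\Delta)$ with $h(\Delta)\subseteq\Gamma$ and $I(h(A))=I(A)$ for all $A$. Suppose that $h(A)=A$ for $A\in W'\setminus W$, and $h(A)\notin W'$ for $A\notin W'$. Then $I$ is $(W'\setminus W)$-stable for $\Gamma$.*

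*Proof.* For item 1, any $J$ that agrees with $I$ outside $W$ has $(J,I)\models\Gamma$. So a counterexample for $\Delta$ is also one for $\Gamma\cup\Delta$.

For item 2, let $J\subseteq I$ agree with $I$ outside $W'$, with $(J,I)\models\Gamma\cup\Delta$. Resetting $J$ to $I$ on $W$ does not affect $\Gamma$. Stability for $\Gamma$ therefore shows that $J$ agrees with $I$ on $W'\setminus W$. Stability for $\Delta$ then gives $J=I$.

For item 3, suppose $J\subsetneq I$ agrees with $I$ outside $W'\setminus W$, and $(J,I)\models\Gamma$. Put $J'(A)=J(h(A))$ for $A\in W\cap\mathsf{at}(\Delta)$, and $J'=J$ elsewhere. Then $J'\subsetneq I$, the two agree outside $W'$, and $(J',I)\models\Gamma$. The conditions on $h$ give $J'=J\circ h$ and $I=I\circ h$ on all of $\mathsf{at}(\Delta)$. Since $(J,I)\models h(\Delta)$, (2) yields $(J',I)\models\Delta$. This contradicts the $W'$-stability of $I$. ∎

The second tool selects coordinates that behave independently of one another. Its proof adapts the counting argument of Alon, Ben-David, Cesa-Bianchi and Haussler [2].

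**Lemma 4.** *Let $X\subseteq\{0,1\}^K$, let $y_1,\dots,y_K$ be functions from $X$ to a finite set $Y$, and let $q=K|Y|^2\ge2$. Suppose $\log|X|\ge m(1+\log q)^2$. Then there are an $m$-element set $S\subseteq[K]$ and a function $\beta:S\times\{0,1\}\to Y$ such that, for every $u\in\{0,1\}^S$, some $x\in X$ satisfies*

$$x_k=u_k\quad\text{and}\quad y_k(x)=\beta(k,u_k)\qquad\text{for all }k\in S.$$

*Proof.* Say that $X'\subseteq X$ *shatters* $(S,\beta)$, for $S$ of any size, if all the required $x$ can be found in $X'$. We claim that if $|X'|\ge(2q)^j$, then $X'$ shatters at least $2^j$ pairs. For $j=0$, it shatters the empty pair.

For $j>0$, form $(2q)^j/2$ disjoint couples of elements of $X'$. Write each couple as $x,x'$ with $x_k=0$ and $x'_k=1$ for some $k$, and record $(k,y_k(x),y_k(x'))$. At least $(2q)^{j-1}$ couples have the same record $(k,\beta_0,\beta_1)$. Let $X_0$ and $X_1$ be the sets of their first and second members.

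By induction, each of $X_0$ and $X_1$ shatters at least $2^{j-1}$ pairs, none of which involves $k$. All these pairs are shattered by $X'$. If a pair is shattered by both sets, then $X'$ also shatters its extension by $k$ with $\beta(k,i)=\beta_i$. This proves the claim.

Now take $j=\lceil m\log q\rceil\le m(1+\log q)$, so that $|X|\ge(2q)^j$. Then $X$ shatters at least $q^m$ pairs, whereas at most $\sum_{i<m}q^i<q^m$ pairs have $|S|<m$. So some shattered pair has $|S|\ge m$, and we restrict it to $m$ coordinates. ∎

### 4.3 Programs without Narrow Templates

Given an integer $w\ge1$, put

$$n=3^{w+1},\quad \mu=6^{6w}+1,\quad m=\mu n(n-1),\quad K=m^2,$$
$$\nu=2^m6^{8mw}+1,\quad R=\nu\binom Km,\quad \Lambda=8mwR+1.$$

The graph program $G_w$ consists of switches and blocks.

- For each $k\in[K]$ there is a path $s_{k,0}\to s_{k,1}\to\dots\to s_{k,2\Lambda}$. Its first vertex $s_k=s_{k,0}$ is a *switch*.
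- A *block* has $n$ *hubs* $a_1,\dots,a_n$. For each ordered pair $i\ne j$, it has $\mu$ *connectors from $a_i$ to $a_j$*. Such a connector $c$ has the edges $a_i\to c$, $c\to a_j$ and $c\to s(c)$, where $s(c)$ is a switch. The $m$ connectors of a block use distinct switches.
- For every set of $m$ switches, there are $\nu$ disjoint copies of one block wired to this set. So there are $R$ blocks in total.

Order the vertices so that all hubs precede all connectors, and all connectors precede all path vertices. The graph is bipartite. Connectors have degree 3, and hubs have degree $d=2\mu(n-1)$. Moreover,

$$|G_w|=2^{O(m^2)}=2^{2^{O(w)}}.\tag{4}$$

For $\lambda\in\{0,\dots,2\Lambda\}^K$, let $G_w[\lambda]$ be obtained by deleting the edges $s_{k,i}\to s_{k,i+1}$ with $i\ge\lambda_k$. In its wc-model, $s_k$ is true if $\lambda_k$ is odd, and false otherwise. We call the switch and its connectors *on* or *off* accordingly. Thus lengthening a path repeatedly toggles a switch, using additions only.

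A connector that is off is true. A connector to $a_j$ that is on becomes true only after $a_j$ has become false, and it then does so. This has two consequences for a block.

- **(B1)** If every connector that is on leads to an earlier hub in some linear order, then all hubs are false.
- **(B2)** If a connector from $a_i$ to $a_j$ and one from $a_j$ to $a_i$ are both on, then $a_i$ is not false. Indeed, each of the two hubs could become false only after the other.

**Proposition 3.** *If $\tau$ is faithful and additive, then no template of $G_w$ is $w$-narrow.*

*Proof.* Suppose that $\Pi$ is a $w$-narrow template. Place $G_w$ in $H$, so that $\tau(G_w)=\Pi$ and $\tau(G_w[\lambda])\subseteq\Pi$ for all $\lambda$.

For a block $B$, let $W_B$ be the set of atoms $p(v_1,\dots,v_k)$ with a hub or connector of $B$ among the arguments. These atoms occur only in rules whose support meets $B$. Define $W_c$ in the same way for a single connector $c$. Because the identity is a symbol, the hubs of $B$ themselves belong to $W_B$.

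Call a unary symbol an *interface symbol* if it occurs in a pattern with two variables. The *state* of a vertex $v$ under an interpretation is the list of the values of $p(v)$, for $p$ an interface symbol. Call a nullary atom *global* if it occurs in a rule whose support contains a hub or a connector. Narrowness gives the following facts.

- There are at most $3^w$ states and at most $(d+1)w\le mw$ global atoms.
- A connector $c$ from $a_i$ to $a_j$ can lie only in the supports $\{c\}$, $\{a_i,c\}$, $\{a_j,c\}$ and $\{c,s(c)\}$. The patterns available at these four supports have total size at most $3w+3w=6w$.
- The patterns available at the supports that meet a block have total size at most $6wm+ndw=8mw$.
- In a rule whose support contains $c$, every atom outside $W_c$ is global or is part of the state of $a_i$, $a_j$ or $s(c)$. In a rule whose support meets $B$, every atom outside $W_B$ is global or is part of the state of a switch of $B$.

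*Step 1: the translation of the blocks stops changing.* The programs $\tau(G_w[2j,\dots,2j])$, for $j=0,\dots,\Lambda$, form an increasing chain inside $\Pi$. At most $8mwR<\Lambda$ rules of $\Pi$ have a support that meets a block. So there is a $j<\Lambda$ such that no such rule is added between $j$ and $j+1$.

For $x\in\{0,1\}^K$, let $P_x=G_w[2j+x_1,\dots,2j+x_K]$. In $P_x$, the switch $s_k$ is on iff $x_k=1$. By additivity, $\tau(P_x)$ lies between the two chosen members of the chain. Hence the set $\Delta_B$ of rules of $\tau(P_x)$ whose support meets $B$ does not depend on $x$. Let $\Delta_c\subseteq\Delta_B$ consist of the rules whose support contains $c$. Choose an answer set $I_x$ of each $\tau(P_x)$.

*Step 2: some switches report only their own setting.* There is a set $X\subseteq\{0,1\}^K$ with $|X|\ge2^{K-2mw}$ such that all $I_x$ with $x\in X$ agree on the global atoms. Let $y_k(x)$ be the state of $s_k$ under $I_x$. In Lemma 4 we then have $\log q\le2\log m+4w$. Since $\log m\ge15w$,

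$$2w+(1+\log q)^2\le10(\log m)^2\le m.$$

So $\log|X|\ge m(m-2w)\ge m(1+\log q)^2$, and the lemma applies.

We obtain a set $S$ of $m$ switches and, for every setting $u\in\{0,1\}^S$, a program $P^u$ among the $P_x$ that realizes this setting. Write $I^u$ for the chosen answer set of $\tau(P^u)$. These answer sets satisfy:

> (∗) The values of the global atoms under $I^u$ do not depend on $u$. The state of a switch $s_k$ in $S$ depends only on $u_k$.

*Step 3: every block wired to $S$ can be given a wrong value.* Fix such a block $B$. For a linear order $\pi$ of its hubs, let $u(\pi)$ turn on exactly the connectors that lead to an earlier hub. By (B1) and faithfulness, all hubs of $B$ are false in $I^{u(\pi)}$.

Since $n!>(n/e)^n>3^{wn}$, there are orders $\pi\ne\sigma$ such that every hub of $B$ has the same state under $I^{u(\pi)}$ and $I^{u(\sigma)}$. Choose hubs such that $a_i$ precedes $a_j$ in $\pi$ and follows it in $\sigma$. The $\mu$ connectors from $a_i$ to $a_j$ are off in $u(\pi)$ and on in $u(\sigma)$.

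Classify these connectors by the patterns that $\Delta_B$ has at each of their four supports, and by the values under $I^{u(\pi)}$ of the atoms in the corresponding rules. There are at most $2^{6w}3^{6w}<\mu$ classes. So two connectors $c\ne c'$ are in the same class.

Let $h$ replace the arguments $c$ and $s(c)$ by $c'$ and $s(c')$. By our choice of the vertex order, $h$ preserves the order within each support. It therefore maps $\Delta_c$ onto $\Delta_{c'}\subseteq\Delta_B\setminus\Delta_c$, and it preserves values under $I^{u(\pi)}$. It fixes the atoms of the hubs and the global atoms, and it maps switch atoms to switch atoms.

By Lemma 3(1), $I^{u(\pi)}$ is $W_B$-stable for $\Delta_B$. Lemma 3(3), with $W=W_c$ and $W'=W_B$, now gives

$$I^{u(\pi)}\text{ is }(W_B\setminus W_c)\text{-stable for }\Delta_B\setminus\Delta_c.\tag{5}$$

By Lemma 3(1) again,

$$I^{u(\sigma)}\text{ is }W_c\text{-stable for }\Delta_c.\tag{6}$$

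Let $u_B$ be the setting $u(\pi)$ with $s(c)$ turned on, and define

$$
I_B=\begin{cases}
I^{u(\sigma)}&\text{on }W_c,\\
I^{u(\pi)}&\text{on }W_B\setminus W_c,\\
I^{u_B}&\text{elsewhere.}
\end{cases}
$$

On the atoms of $\Delta_c$, the interpretation $I_B$ agrees with $I^{u(\sigma)}$. For the hubs this holds by the choice of $\pi$ and $\sigma$, and for $s(c)$ and the global atoms it holds by (∗). On the atoms of $\Delta_B\setminus\Delta_c$, it agrees with $I^{u(\pi)}$, by (∗) and because no other connector of $B$ uses $s(c)$. So (5) and (6) both hold for $I_B$. By Lemma 3(2),

$$I_B\text{ is }W_B\text{-stable for }\Delta_B.\tag{7}$$

The hub $a_i$ is false in $I_B$. However, $u_B$ turns on both $c$ and the connectors from $a_j$ to $a_i$. By (B2), $a_i$ is not false in the wc-model of $P^{u_B}$.

*Step 4: the wrong value occurs in an answer set.* Among the $\nu$ blocks wired to $S$, more than $6^{8mw}$ have the same setting $u_B$. Call it $u$. Classify these blocks by the patterns that $\Delta_B$ has at each support, and by the values under $I^u$ of the atoms in the corresponding rules. There are at most $2^{8mw}3^{8mw}$ classes, so two blocks $B\ne B'$ are in the same class.

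Let $h$ replace each vertex of $B$ by its copy in $B'$. It maps $\Delta_B$ onto $\Delta_{B'}$, preserves values under $I^u$, and fixes all atoms outside $W_B$. Let $W'$ be the set of all atoms. By Lemma 3(3), $I^u$ is $(W'\setminus W_B)$-stable for $\tau(P^u)\setminus\Delta_B$. The same holds for $I_B$, which agrees with $I^u$ outside $W_B$.

By (7) and Lemma 3(2), $I_B$ is an answer set of $\tau(P^u)$. It disagrees with the wc-model of $P^u$ on a hub, which contradicts faithfulness. ∎

### 4.4 The Size of Additive and Local Translations

Both lower bounds now follow from Proposition 3.

**Theorem 1.** *There are absolute constants $c>0$ and $N_0$ such that every faithful additive translation $\tau$ satisfies*

$$s_\tau(N)\ge c\,N\log\log N\qquad\text{for all }N\ge N_0.$$

*Proof.* Let $f\ge1$ be an integer, let $\gamma=|G_{20f}|\ge f$, and let $N\ge36\gamma^4$. Suppose $s_\tau(4N)\le fN$. Then the translations of the placements of $G_{20f}$ have bounded size, so Lemma 1 provides a template. By Lemma 2(2) it is $20f$-narrow, contradicting Proposition 3. Hence $s_\tau(4N)>fN$.

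By (4), there is an absolute constant $c'>0$ such that $f=\lfloor c'\log\log N\rfloor$ satisfies $N\ge36|G_{20f}|^4$ for all sufficiently large $N$. The claim follows because $s_\tau$ is non-decreasing. ∎

**Theorem 2.** *Every faithful local translation $\tau$ satisfies $s_\tau(N)=\Omega(N^2)$, with a constant depending on $\tau$. This order is attained by an exact 3-local translation.*

*Proof.* Let $\tau$ be $k$-local. We may assume that $s_\tau(4k)$ is finite, since otherwise there is nothing to prove. Up to increasing renaming, there are finitely many programs $Q_1,\dots,Q_l$ that consist of at most $k$ rules of the forms $v\leftarrow\bot$ and $u\leftarrow\neg v$. Let $w=1+l\cdot s_\tau(4k)$.

By locality, the translations of the placements of $G_w$ have bounded size. Apply Lemma 1 to $G_w,Q_1,\dots,Q_l$ together, and let $\Pi$ be the template of $G_w$. Every rule of $\Pi$, once placed in $H$, belongs to the translation of a placement in $H$ of some $Q_i$. Its pattern thus occurs in the template of $Q_i$.

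So all the patterns of $\Pi$ have total size at most $w$, and (N2) and (N3) hold. By Proposition 3, (N1) must fail. Lemma 2(1) then gives $s_\tau(4|G_w|M)\ge M^2$ for all $M$. The upper bound is Proposition 1. ∎

**Corollary 1.** *Read $\neg$ in source programs as negation as failure, and replace $M_P$ in Definition 1 by the Fitting model [8] or by the well-founded model [18]. Then the lower bounds of Theorems 1 and 2 still hold.*

*Proof.* Faithfulness was used only for graph programs. In these, every atom is defined, so $\Phi_P$ is Fitting's operator. No atom occurs positively in a body, so an atom is unfounded exactly when all its bodies are false. Hence the three models coincide on graph programs. ∎

## 5 Conclusions and Future Work

The definition completion has linear size, and no faithful additive translation can match this. The optimal overhead of additivity lies between a factor of order $\log\log N$ and one of order $\log N$. For local translations, the optimal size is quadratic.

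Two features of the setting matter. First, a translation is a function of the *set* of rules. If it may instead remember the order in which the rules arrived, linear size is possible. To the $k$-th rule $A\leftarrow\varphi$ for $A$, one adds the fact $has_{A,k}$ and the rules

$$from_{A,k}\leftarrow\neg\varphi\wedge(\mathsf{not}\,has_{A,k+1}\vee from_{A,k+1}),\qquad\neg A\leftarrow from_{A,1}.$$

These unfold to the definition completion, as in Proposition 1. The cost therefore comes from combining additivity with independence from the order of the premises. Second, our proofs use an infinite supply of atoms, each counted as one symbol. They give no bound for translations defined only over a pool of atoms of size polynomial in $N$.

We have not closed the gap between Theorem 1 and Proposition 2. One logarithm is lost because $G_w$ contains exponentially many blocks, and a hard program with polynomially many would give the tight bound. It would also be interesting to determine the optimal size of additive translations into stratified programs, since the translation of Proposition 2 relies on guessing.
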